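\documentclass[journal,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newcommand{\vA}{\vec{A}}
\newcommand{\vX}{\vec{X}}
\newcommand{\vY}{\vec{Y}}
\newcommand{\vZ}{\vec{Z}}
\newcommand{\vXi}{\vec{\Xi}}
\newcommand{\vXhat}{\widehat{\vX}}
\newcommand{\vZhat}{\widehat{\vZ}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{A Short Proof of the Noise Recycling Achievability Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Cohen,
Solomon, Duffy and M\'edard on Noise Recycling. A fixed number of
orthogonal channels are decoded in an order given by a rooted tree, and
each decoder passes a noise estimate to its children. The noise is
correlated across channels, and independent and identically distributed
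over time. The theorem states that all channels can simultaneously
operate at any rates below
$\frac12\log_2(1+P_j/((1-\rho_j^2)\sigma_j^2))$, where channel $j$ has
power $P_j$, noise variance $\sigma_j^2$, and noise correlation
$\rho_j\in(-1,1)$ with its parent.

The proof combines two classical ideas, random coding in a ball and the
genie-aided analysis of successive decoding. Its only estimates are a
ratio of volumes, a second moment and the weak law of large numbers. It
invokes no coding theorem and uses no typicality, entropy or mutual
information. The original assumption that the noise is jointly Gaussian
is not needed: zero mean and finite, positive variances suffice.
\end{abstract}

\section{Introduction}
Orthogonal channels keep transmitted signals apart, but the noise on one
channel may still be correlated with the noise on another. Cohen,
Solomon, Duffy and M\'edard~\cite{CSDM} proposed Noise Recycling as a
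way to profit from this while each channel keeps its own encoder and
decoder.

Two channels suffice to show the idea. Let $\vY_j=\vX_j+\vZ_j$ for
$j=1,2$, with noise of common variance $\sigma^2$ and correlation
$\rho$. A receiver that has found $\vX_1$ also knows $\vZ_1$. It can
therefore decode the second channel from $\vY_2-\rho\vZ_1$, in which the
noise variance is only $(1-\rho^2)\sigma^2$. The main theorem
of~\cite{CSDM}, Theorem~III.2 there, turns this gain in Signal to Noise
Ratio (SNR) into a rate region for $m$ jointly Gaussian channels decoded
along a tree. Its proof, like that of the Gauss--Markov case
in~\cite{CSDMisit}, adapts the joint typicality argument
of~\cite[Section~9.1]{CT}, conditioned on the success of the earlier
decoders.

Here we prove the theorem by attaching one ball to each channel. The
centre of the ball is the point from which the decoder would work if it
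were handed the true noise of its parent. The transmitted codeword is
likely to lie in the ball by the law of large numbers. The other
codewords are likely to miss it because its volume is small. When both
things happen on every channel, all the decoders are correct.

The ingredients are not new. Drawing codewords uniformly from a ball and
comparing volumes goes back to Shannon~\cite{Shannon}. We use the form
of his argument given by Tse and Viswanath~\cite[Appendix~B.5]{TV}, in
which the output is first multiplied by the minimum mean square error
coefficient; see also~\cite{EZ,Forney1} for that scaling. For a single
channel, our proof is theirs with the details filled in. Analysing a
successive decoder as though a genie supplied the earlier decisions is
also standard~\cite{RU}, and Forney~\cite{Forney2} describes it for
noise-predictive receivers, taking the coding theorem as given. That
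Gaussian rates remain achievable under non-Gaussian noise was shown for
nearest neighbour decoding on one channel by Lapidoth~\cite{Lapidoth}.
Our contribution is to combine the ball and genie arguments into a
complete proof of the Noise Recycling theorem that rests on elementary
probability alone.

Section~\ref{sec:model} sets out the model. Section~\ref{sec:gain}
describes the decoding order, states the theorem and compares our proof
with the alternatives. The whole proof is in Appendix~\ref{sec:proof}.

\section{System Model}\label{sec:model}
Vectors lie in $\mathbb{R}^n$, with Euclidean norm $\|\cdot\|$ and inner
product $\langle\cdot,\cdot\rangle$, and $Z(l)$ is the $l$-th entry of
$\vZ$. We write $C(S)=\frac12\log_2(1+S)$.

The number $m$ of channels is fixed. Channel $j$ has a rate $R_j\ge0$
and a power $P_j>0$. Its message is uniform on a set of size
$M_j=2^{\lceil nR_j\rceil}$, and the $m$ messages are independent. As in
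the achievability proof of~\cite{CSDM}, a codebook assigns a real vector
directly to each message. We require every codeword of channel $j$ to
lie in the ball
\[
B_j=\{\vec{x}\in\mathbb{R}^n:\|\vec{x}\|^2\le nP_j\},
\]
which implies the average power constraint of~\cite{CSDM}. If $\vX_j$ is
the transmitted codeword, the output is
\[
\vY_j=\vX_j+\vZ_j.
\]
The tuples $(Z_1(l),\ldots,Z_m(l))$, $l=1,2,\ldots$, are independent and
identically distributed (i.i.d.) and independent of the messages. Each
$Z_j(l)$ has mean zero and variance $\sigma_j^2\in(0,\infty)$, and
$\E(Z_i(l)Z_j(l))=\rho_{i,j}\sigma_i\sigma_j$. The memoryless jointly
Gaussian channels of~\cite{CSDM} are a special case.

\section{Rate Gain with Noise Recycling}\label{sec:gain}

\subsection{Decoding Order}
A decoding order is a tree on $\{0,1,\ldots,m\}$ rooted at the auxiliary
node $0$. Let $\pi(j)$ be the parent of channel $j$, and put
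\[
\rho_j=\rho_{\pi(j),j},\qquad
\rho_j'=\rho_j\frac{\sigma_j}{\sigma_{\pi(j)}},
\]
with $\rho_j=\rho_j'=0$ when $\pi(j)=0$. In~\cite{CSDM} the tree is a
Maximum Directed Spanning Tree (MDST) for weights given by SNRs. We
allow any tree, so no property of the MDST is needed.

Set $\vZhat_0=\vZ_0=0$. Each channel is decoded once, after its parent.
Decoder $j$ forms
\begin{equation}\label{eq:recycle}
\vY_j'=\vY_j-\rho_j'\vZhat_{\pi(j)}
\end{equation}
and chooses a message using only $\vY_j'$ and its own codebook. With
$\vXhat_j$ the codeword of that message, it hands
\begin{equation}\label{eq:estimate}
\vZhat_j=\vY_j-\vXhat_j
\end{equation}
to its children.

If the parent's estimate is exact, then $\vY_j'=\vX_j+\vXi_j$, where
\[
\vXi_j=\vZ_j-\rho_j'\vZ_{\pi(j)}.
\]
The residual $\vXi_j$ is a function of the noise alone, and is defined
whether or not any decoder succeeds. Its entries are i.i.d.\ with mean
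zero and variance
\[
N_j=\sigma_j^2-2\rho_j^2\sigma_j^2+\rho_j^2\sigma_j^2
   =(1-\rho_j^2)\sigma_j^2.
\]
For $|\rho_j|<1$, the effective SNR of channel $j$ is $S_j=P_j/N_j$.

\subsection{Achievable Region}
We call $(R_1,\ldots,R_m)$ \emph{achievable by Noise Recycling} if there
are deterministic codebooks and decoders of the above form, one system
for each $n$, for which the probability that at least one message is
decoded wrongly tends to zero as $n\to\infty$.

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, fix a decoding order with
$|\rho_j|<1$ for all $j$. Every rate tuple with
\[
0\le R_j<C\left(\frac{P_j}{(1-\rho_j^2)\sigma_j^2}\right),
\qquad j=1,\ldots,m,
\]
is achievable by Noise Recycling.
\end{theorem}
\begin{proof}
See Appendix~\ref{sec:proof}.
\end{proof}

Taking the noise to be jointly Gaussian and the tree to be the MDST
gives~\cite[Theorem~III.2]{CSDM}. Taking the path $\pi(j)=j-1$ gives the
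Gauss--Markov region of~\cite{CSDM,CSDMisit}.

\begin{corollary}
In the model of Section~\ref{sec:model}, suppose that $P_j=P$,
$\sigma_j=\sigma$ and $\rho_{i,j}=\rho^{|i-j|}$ with $|\rho|<1$. Then
Noise Recycling achieves all nonnegative rates with
\[
R_1<C\left(\frac{P}{\sigma^2}\right),\quad
R_j<C\left(\frac{P}{(1-\rho^2)\sigma^2}\right)\quad(j\ge2).
\]
\end{corollary}

The error probability in Theorem~\ref{thm:main} is averaged over
messages, as in the proof in~\cite{CSDM}. A remark after our proof shows
that its maximum over message tuples can also be made to vanish.

\subsection{Comparison with Other Proofs}
Three parts of the proof in~\cite[Appendix~A]{CSDM} are no longer
needed.
\begin{enumerate}
\item \emph{Enforcing the power constraint.} Gaussian codebooks call for
a power back-off and a separate error event. Codewords drawn from $B_j$
satisfy the constraint automatically.

\item \emph{Information measures.} In~\cite{CSDM}, a wrong codeword is
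controlled by the joint asymptotic equipartition property for densities.
The resulting conditional mutual information is reduced through
differential entropies to that of a Gaussian channel, whose value is
then required. Here a wrong codeword is controlled by the fact that the
volume of a ball is proportional to the $n$-th power of its radius.

\item \emph{Conditioning on earlier success.} This step needs care,
because it can change the law of the residual noise. On a path
$1\to2\to3$, for instance, the covariance of $\Xi_3(l)$ and $Z_1(l)$ is
$\sigma_1\sigma_3(\rho_{1,3}-\rho_{1,2}\rho_{2,3})$, which need not
vanish. We never condition on a decoder's output, and a union bound
allows any dependence between the residuals.
\end{enumerate}

One could also apply the genie argument and then quote Shannon's theorem
for the Gaussian channel, but that leaves the existence of good codes
inside the citation. The short proof of the coding theorem by Lomnitz
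and Feder~\cite{LF} could supply that part without typicality. It would
still require the output density, the mean of the information density
and a separate treatment of the power constraint. None of these appears
below.

\section{Conclusion and Discussion}
For noise that is i.i.d.\ over time, with zero mean and finite, positive
variances, the Noise Recycling region follows from one event per channel:
a certain ball contains the transmitted codeword and no other. The tree
serves only to order the decoders, and the correlations enter the
estimates only through the residual variances $N_j$. Like the original
proof, ours uses random codebooks and gives no efficient decoder. We have
not addressed the upper bound or the dynamic schemes of~\cite{CSDM}.

\appendices
\section{Achievability Proof}\label{sec:proof}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $R_j'$ with $R_j<R_j'<C(S_j)$. Draw the $M_j$ codewords of
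channel $j$ uniformly from $B_j$, with all draws independent of one
another, of the messages and of the noise. Decoder $j$ returns the
message whose codeword is nearest to $\frac{S_j}{1+S_j}\vY_j'$, breaking
ties by a fixed rule.

Let $K_j$ be the closed ball with radius $2^{-R_j'}\sqrt{nP_j}$ and
centre
\[
\vA_j=\frac{S_j}{1+S_j}\bigl(\vX_j+\vXi_j\bigr).
\]
Let $G_j$ be the event that the transmitted message of channel $j$ is
the one and only message of that channel whose codeword lies in $K_j$.

\emph{If every $G_j$ occurs, every decoder is correct.} We argue down
the tree, starting from $\vZhat_0=\vZ_0$. If
$\vZhat_{\pi(j)}=\vZ_{\pi(j)}$, then $\vY_j'=\vX_j+\vXi_j$
by~\eqref{eq:recycle}, so decoder $j$ picks the codeword nearest to
$\vA_j$. On $G_j$ this gives the transmitted message, and then
$\vZhat_j=\vZ_j$ by~\eqref{eq:estimate}.

The error probability, averaged over codebooks, is therefore at most
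$\sum_{j=1}^m\Pr(G_j^c)$, and for each $n$ some fixed codebooks do at
least as well as this average. It remains to show that $\Pr(G_j)\to1$.
Fix $j$ and drop it from the notation.

\emph{The other codewords miss $K$.} Given the message, each
untransmitted codeword is uniform on $B$ and independent of $\vA$. It
thus lies in $K$ with probability at most $\vol(K)/\vol(B)=2^{-nR'}$.
The probability that any of them does so is at most
\begin{equation}\label{eq:others}
M2^{-nR'}\le2^{1-n(R'-R)}\longrightarrow0.
\end{equation}

\emph{The transmitted codeword lies in $K$.} Since
$(1+S)(\vX-\vA)=\vX-S\vXi$, we have $\vX\in K$ exactly when
\begin{equation}\label{eq:inside}
\tfrac1n\|\vX-S\vXi\|^2\le(1+S)^2\,2^{-2R'}P.
\end{equation}
The right side is a constant greater than $(1+S)P$, because
$2^{2R'}<1+S$. As $\|\vX\|^2\le nP$, the left side is at most
\begin{equation}\label{eq:expand}
P-\tfrac{2S}{n}\langle\vX,\vXi\rangle+\tfrac{S^2}{n}\|\vXi\|^2.
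\end{equation}
The entries of $\vXi$ are i.i.d., have mean zero and variance $N$, and
are independent of $\vX$. Hence
\[
\E\bigl(\langle\vX,\vXi\rangle^2\bigr)
=N\,\E\bigl(\|\vX\|^2\bigr)\le nNP,
\]
and $\langle\vX,\vXi\rangle/n\to0$ in probability by Chebyshev's
inequality. Also $\|\vXi\|^2/n\to N$ in probability, by the weak law of
large numbers. So~\eqref{eq:expand} converges in probability to
$P+S^2N=(1+S)P$, and~\eqref{eq:inside} holds with probability tending to
one. Together with~\eqref{eq:others}, this gives $\Pr(G)\to1$.
\end{proof}

\emph{Remark (maximal error).} The usual expurgation can be done on each
channel separately, because $G_j$ involves only the noise and the
codebook and message of channel $j$. Draw $2M_j$ codewords instead of
$M_j$. This only doubles~\eqref{eq:others}, so
$\epsilon_j=\Pr(G_j^c)$ still tends to zero. Fix a codebook for which
$G_j$ fails with probability at most $\epsilon_j$. By Markov's
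inequality, there are $M_j$ messages for each of which $G_j$ fails with
probability at most $2\epsilon_j$. Keep only these; deleting
untransmitted codewords cannot cause $G_j$ to fail. The error
probability is then at most $2\sum_j\epsilon_j$ for every tuple of
messages.

\end{document}
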